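\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\parhead}[1]{\medskip\noindent\textbf{#1}~}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\Vert\,#2)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{The Trade-off in Low-Rank Variational Inference:\\
A Short Proof by Growth Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhatia, Kuang, Ma and Wang bounded the KL error of stochastic variational
inference, over Gaussians with diagonal plus low-rank precision, by an
approximation term and an optimization term. We give a short proof of their
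theorem. It rests on one deterministic fact: under a perturbed power
iteration, the growth rate of a vector lies between its initial and final
Rayleigh quotients, up to a small error. The proof follows one vector at a
time and needs no matrix perturbation expansion. It gives better constants
from fewer samples. It also shows that the assumption on the initialization
can be dropped, and that the logarithmic factors suppressed in the original
statement amount to a single logarithm. That logarithm is necessary under the
original assumption, and disappears under the stronger assumption that the
original proof uses.
\end{abstract}

\section{Introduction}

Variational inference replaces a posterior by the nearest member of a
tractable family, called the inferential model. A larger family contains a
better approximation, but finding it may cost more. \citet{bhatia2022}
quantified this tension for Gaussian families whose precision is a multiple of
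the identity plus a matrix of rank $p$. Their main result, Theorem~1, bounds
the KL error after a given number of gradient evaluations.

Their algorithm is a noisy block power method, and their proof tracks the
subspaces that it produces. For each pair of spectral cutoffs, they contract a
potential built from a pseudo-inverse, which they expand by the Woodbury
formula. An imported lemma on principal angles keeps the pseudo-inverse
bounded. An Abel summation over the cutoffs then gives Rayleigh quotients, and
a separate concentration argument treats the eigenvalue estimates. Yet the
final bound uses only $p$ Rayleigh quotients. Can we control these numbers
directly? This paper shows that we can.

\subsection{Main ideas}

Let the posterior be $\pi=\cN(0,A^{-1})$ on $\R^d$. Write the eigenvalues of
$A$ as $\alpha+\lambda_1\ge\dots\ge\alpha+\lambda_d$, where $\alpha$ is the
smallest.

\parhead{Informal version of Theorem~\ref{thm:main}.} With a budget of $\Pi$
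gradient evaluations, the rank-$p$ output $q$ obeys, with high probability,
\[
\KL{q}{\pi}\le
\underbrace{c_1\sum_{k>p}\lambda_k^2}_{\text{Approximation}}
+\underbrace{c_2\Big(\frac{pd}{\Pi}\Big)^{1/3}
\sum_{k\le p}\lambda_k}_{\text{Optimization}}.
\]
For every posterior, $c_2$ grows at most logarithmically in $\Pi$. It is
independent of $\Pi$ if, for each $k\le p$, the first $k$ starting vectors
overlap the top $k$ eigenvectors.

\medskip
The original statement displays no logarithm, but it is derived from a
$\widetilde\Omega(\cdot)$ bound on the budget and so suppresses such factors.
It assumes overlap only for $k=p$, while its proof uses overlap for every
$k\le p$. We therefore prove both versions. Proposition~\ref{prop:lower} shows
that the remaining reading, with overlap only for $k=p$ and no logarithm, is
false.

The proof starts from the Rayleigh quotient $\rho(x)=x^\top Ax/\|x\|^2$. If $y$
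approximates $x$ to relative error $\eta$, then
\begin{equation}\label{eq:idea}
\rho(x)-2\|A\|\eta^2\;\le\;\frac{\|Ay\|}{\|y\|}\;\le\;\rho(Ay).
\end{equation}
The loss is quadratic in $\eta$: when we test $Ay$ against the mirror image of
$y$ in the line through $x$, the first-order terms cancel. Chaining
\eqref{eq:idea} shows that a vector which grows quickly must end with a large
Rayleigh quotient. It then suffices to check that the starting vectors grow
quickly.

\parhead{Related work.} The theorem, the algorithm, its identification with a
power method, and the passage from KL divergence to Frobenius norm are due to
\citet{bhatia2022}. We know of no other proof of their theorem. Their subspace
analysis builds on \citet{hardt2014} and \citet{balcan2016}. Gap-free bounds
on individual Rayleigh quotients appear in \citet{musco2015} for exact block
methods, and in \citet{allenzhu2017} for Oja's algorithm, where they come from
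a summation over cutoffs.

Two recent papers give short gap-free analyses for the top eigenvector.
\citet{ene2026} telescope the logarithm of the overlap with that eigenvector,
and bound the error of a randomly chosen iterate with constant probability.
\citet{gu2026} compare Oja's matrix product with its mean, and integrate over
cutoffs to reach the Rayleigh quotient. Neither result gives what is needed
here, which is a high-probability bound for each of $p$ vectors, at the last
iterate, from a fixed start.

Several of our ideas have precedents. The case $\eta=0$ of \eqref{eq:idea} is
the classical monotonicity of the power method; we have not seen the perturbed
form elsewhere. Closest in spirit is \citet{price2024}, who use the growth of
an unnormalized Oja iterate to certify its accuracy. Treating the whole
product as one matrix acting on an independent start follows \citet{jain2016}.
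Our check that overlap persists is a one-vector form of the usual angle
argument \citep{hardt2014,balcan2016}. Lemma~\ref{lem:smallball} uses the
standard method of testing each column against a normal to the other columns
\citep{sankar2006,rudelson2008}.

\parhead{This paper.} Section~\ref{sec:alg} describes the algorithm and
expresses its error through Rayleigh quotients. Section~\ref{sec:conv} bounds
these quotients. Section~\ref{sec:trade} states the trade-off and compares it
with the original. All proofs are in the supplement. They quote two textbook
facts: the bound on the extreme singular values of a Gaussian matrix and, for
arbitrary starts only, Bartlett's decomposition.

\section{Stochastic Optimization with a Gaussian Posterior}\label{sec:alg}

We first fix notation. Let $A$ have orthonormal eigenvectors $v_1,\dots,v_d$
and eigenvalues $a_k=\alpha+\lambda_k$, where
$L\ge a_1\ge\dots\ge a_d=\alpha>0$. Put $\kappa=L/\alpha$ and
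$\psi(\theta)=\frac12\theta^\top A\theta$. Fix a rank $1\le p\le d$ and a
failure probability $\delta\in(0,1)$, and set $d_\delta=d+\log(4/\delta)$.
Unmarked norms are Euclidean or operator norms.

\subsection{The algorithm}

Theorem~1 of \citet{bhatia2022} concerns stochastic variational inference
(SVI) for a Gaussian posterior with input matrix $\Omega=I$, written out as
their Algorithm~2. Their $\Omega^{(\infty)}$ and $\Omega^{(T)}$ are our $A$
and $B$. The algorithm has integer parameters $N,T,M\ge1$ and two stages.

\parhead{Computing the directions $U$.} Start from $U^{(0)}=[e_1,\dots,e_p]$.
For $t=1,\dots,T$, draw fresh independent
$\theta_1,\dots,\theta_N\sim\cN(0,I)$ and take the orthonormal factor
\[
U^{(t)}=\mathrm{QR}\Big(\frac1N\sum_{j=1}^N\nabla\psi(\theta_j)\theta_j^\top
U^{(t-1)}\Big)=\mathrm{QR}\big(AS_tU^{(t-1)}\big),
\qquad S_t=\frac1N\sum_{j=1}^N\theta_j\theta_j^\top .
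\]
Write $U^{(T)}=[u_1,\dots,u_p]$. When $N\ge d$, every $S_t$ is almost surely
invertible. QR then preserves the span of the first $k$ columns, so
\begin{equation}\label{eq:span}
u_k\in W\cF_k,\qquad\text{where}\quad W=AS_T\cdots AS_1,\quad
\cF_k=\spn(e_1,\dots,e_k).
\end{equation}

\parhead{Computing the weights $\Lambda$.} For a step $\Delta>0$, the weight
$r_k$ is the average, over $M$ samples $\theta$, of
\[
u_k^\top\frac{\nabla\psi(\theta+\Delta u_k)-\nabla\psi(\theta-\Delta u_k)}
{2\Delta}-\alpha .
\]
The output is $q=\cN(0,B^{-1})$ with $B=\alpha I+\sum_{k\le p}r_ku_ku_k^\top$.
Since $\nabla\psi$ is linear, every sample gives exactly $\rho(u_k)-\alpha$.
The second stage thus has no error, which leads to the following reduction.

\begin{lemma}[From Rayleigh quotients to KL]\label{lem:kl}
If $\rho(u_k)\ge a_k-\epsilon$ for all $k\le p$, then
\begin{equation}\label{eq:accuracy}
\KL{q}{\pi}\le\frac{\|A-B\|_F^2}{2\alpha^2}
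\le\frac1{2\alpha^2}\sum_{k>p}\lambda_k^2
+\frac{\epsilon}{\alpha^2}\sum_{k\le p}\lambda_k .
\end{equation}
\end{lemma}

\section{Convergence Analysis by Growth Rates}\label{sec:conv}

We now bound the quotients $\rho(u_k)$. Measure the noise by
\[
\eta_t=\|S_t-I\|,\qquad \nu=\sum_{t=1}^T\eta_t^2,\qquad
\xi=L\Big(3\nu+\frac1T\Big).
\]
The first result is deterministic. It holds for arbitrary $d\times d$ matrices
$S_t$.

\begin{proposition}[Growth rate and Rayleigh quotients]\label{prop:growth}
If $\nu\le1/4$, then every $x\ne0$ satisfies
\[
\rho(x)-\xi\;\le\;\Big(\frac{\|Wx\|}{\|x\|}\Big)^{1/T}\;\le\;\rho(Wx)+\xi .
\]
\end{proposition}

Appendix~\ref{app:U} proves this by chaining \eqref{eq:idea}. In view of
\eqref{eq:span} and the right-hand inequality, it remains to show that vectors
in $\cF_k$ grow at a rate of nearly $a_k$. Define the initial overlaps
\[
m_k=\sigma_{\min}\big([v_1,\dots,v_k]^\top[e_1,\dots,e_k]\big),
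\qquad m=\min_{1\le k\le p}m_k .
\]
The quantity that \citet{bhatia2022} call $m_0$ is $m_p$.

\begin{proposition}[Convergence of the directions]\label{prop:U}
There is a universal constant $C_1$ with the following property. In each case
below, with probability at least $1-\delta$, we have
$\rho(u_k)\ge a_k-\epsilon$ for all $k\le p$.
\begin{enumerate}
\item[(i)] \emph{Overlapping start:} $m>0$, $N\ge C_1d_\delta T^2/m^2$, and
$\epsilon=\dfrac{L\log(8/m)}{T}$.
\item[(ii)] \emph{Arbitrary start:}
$\epsilon=C_1L\Big(\dfrac{\log(2N/\delta)}{T}+\dfrac{Td_\delta}{N}\Big)$, with
no condition on $m$, $N$ or $T$.
\end{enumerate}
\end{proposition}

The proof is also in Appendix~\ref{app:U}. In case (i), the total noise is too
small to destroy the initial overlap. In case (ii), the left-hand inequality
of Proposition~\ref{prop:growth} supplies $k$ directions of fast growth, and
the noise in the first step creates overlap with them.

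\parhead{Other sampling distributions.} Case (i) uses nothing about the noise
beyond a bound on $\nu$. Suppose that step $t$ samples from
$\cN(0,\Omega_t^{-1})$ and uses $\nabla\psi(\theta_j)\theta_j^\top\Omega_t$,
where $\Omega_t$ may depend on the past and has condition number at most $K$.
Then $S_t$ becomes $\Omega_t^{-1/2}S_t\Omega_t^{1/2}$, and $\nu$ grows by at
most a factor $K$. So case (i) holds with $K$ times as many samples. This
includes the first stage of Algorithm~1 of \citet{bhatia2022} in the form that
they consider, with unit step size and $\Lambda$ frozen at $I_p$. There
$\Omega_t=\alpha I+UU^\top$ for $U=U^{(t-1)}$, so $\Omega_tU$ is a multiple of
$U$.

\section{The Statistical and Computational Trade-off}\label{sec:trade}

\subsection{Posterior inference error}

Given a budget $\Pi=NT+2M$, the allocation rule of \citet{bhatia2022} is
\begin{equation}\label{eq:alloc}
N=\Theta\big(\Pi^{2/3}(pd)^{1/3}\delta^{-1/6}\kappa^{2/3}\big),\qquad
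T=\Theta\big(\Pi^{1/3}(pd)^{-1/3}\delta^{1/6}\kappa^{-2/3}\big).
\end{equation}
They also prescribe $M$; we allow any $M\ge1$. Their conclusion is
$\KL{q}{\pi}\lesssim E_1+E_2$, where
\[
E_1=\frac1{\alpha^2}\sum_{k>p}\lambda_k^2,\qquad
E_2=\Big(\frac{pd}{\Pi}\Big)^{1/3}\frac{\kappa^{5/3}}{\delta^{1/6}}\cdot
\frac1\alpha\sum_{k\le p}\lambda_k .
\]

\begin{theorem}\label{thm:main}
Run SVI with the allocation \eqref{eq:alloc}. Each bound below holds with
probability at least $1-\delta$, where $C$ depends only on the constants in
\eqref{eq:alloc}.
\begin{enumerate}
\item[(i)] Suppose that $m>0$ and $N\ge C_1d_\delta T^2/m^2$. (The latter is
ensured by choosing the constants in \eqref{eq:alloc} in terms of $m$ alone.)
Then
\[
\KL{q}{\pi}\le\tfrac12E_1+C\log(8/m)\,E_2 .
\]
\item[(ii)] With no assumption on the overlaps,
\[
\KL{q}{\pi}\le\tfrac12E_1+C\log(2\Pi/\delta)\,E_2 .
\]
\end{enumerate}
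\end{theorem}

The theorem also has a form with a prescribed accuracy $\epsilon>0$. By
Lemma~\ref{lem:kl} and Proposition~\ref{prop:U}, the bound \eqref{eq:accuracy}
holds with probability at least $1-\delta$ under either of the conditions
\begin{align}
T&\ge\frac L\epsilon\log\frac8m, &
N&\ge\frac{C_1d_\delta T^2}{m^2};\label{eq:cond1}\\
T&\ge\frac{2C_1L}{\epsilon}\log\frac{2N}{\delta}, &
N&\ge\frac{2C_1L}{\epsilon}\,d_\delta T.\label{eq:cond2}
\end{align}
The corresponding bound of \citet{bhatia2022} is the larger quantity
$\frac32E_1+6\epsilon\alpha^{-2}\sum_{k\le p}\lambda_k+4\epsilon^2\alpha^{-2}$.
They state it for
\[
T=\Theta\Big(\frac L\epsilon\log\frac1{m_p}\Big),\qquad
N=\widetilde\Omega\Big(\max\Big\{\frac{pd}{m_p^2},\frac{p^2}{m_p^4}\Big\}
\frac{\kappa^2L^2}{\epsilon^2\sqrt\delta}\Big).
\]
In the nontrivial range $\epsilon\le L$, and up to logarithms,
\eqref{eq:cond1} needs only $N\asymp d_\delta L^2/(m\epsilon)^2$, and
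\eqref{eq:cond2} needs only $N\asymp d_\delta L^2/\epsilon^2$.

\parhead{Implications for the budget.} The rule \eqref{eq:alloc} draws more
samples per step than necessary. For $\Pi\gtrsim d_\delta$, take instead
$T\asymp(\Pi/d_\delta)^{1/3}$, $N\asymp d_\delta T^2$ and $M=1$. Then
Proposition~\ref{prop:U}(ii) bounds the optimization term in
\eqref{eq:accuracy} by a constant times
\[
\Big(\frac{d_\delta}{\Pi}\Big)^{1/3}\kappa\,\log\frac{2\Pi}{\delta}\cdot
\frac1\alpha\sum_{k\le p}\lambda_k .
\]
This saves the factor $p^{1/3}\kappa^{2/3}$ and makes the dependence on
$\delta$ polylogarithmic.

\subsection{The role of the initialization}

Conditions \eqref{eq:cond1} and \eqref{eq:cond2} each alter the original
iteration count. The first uses $m$ in place of $m_p$, and the second has a
logarithm of $N/\delta$. The last step in the proof of Proposition~3 of
\citet{bhatia2022} uses $m_k\ge m_p$, which can fail: if $v_1=e_2$ and
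$v_2=e_1$, then $m_1=0$ and $m_2=1$. The next result, proved in
Appendix~\ref{app:lower}, shows that some alteration is unavoidable. It is not
used to prove Theorem~\ref{thm:main}.

\begin{proposition}[The logarithm is necessary]\label{prop:lower}
Let $d=p=2$ and $\alpha=1$, so that $m_p=1$ and $E_1=0$. There are matrices
$A$, one for each $T\ge2$, with $\lambda_1=T^{1/(4T)}-1$ and the following
property. If $N\ge cT^2$ for a fixed $c>0$, then
\[
\Prob\Big(\KL{q}{\pi}\ge\frac{\lambda_1\log T}{40\,T}\Big)\to1
\qquad\text{as }T\to\infty .
\]
\end{proposition}

Fix $\delta$ and take $L=1+\lambda_1$ in this example. Under \eqref{eq:alloc}
we have $E_2\asymp\lambda_1/T$ and $\log\Pi\asymp\log T$, so the factor
$\log\Pi$ in Theorem~\ref{thm:main}(ii) is attained. The example likewise
rules out the prescribed-accuracy form with $T=f(m_p)L/\epsilon$, for any
positive function $f$.

\section{Discussion}

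The trade-off follows from comparing the growth of a single vector with its
Rayleigh quotient. No eigenspace has to be shown to converge, so spectral gaps
and cutoffs never enter. Appendix~\ref{app:main} replaces the whole original
argument, and Appendix~\ref{app:start} is needed only to remove the assumption
on the start. We have not revisited the frequentist and non-Gaussian
extensions in \citet{bhatia2022}.

\clearpage
\appendix
\noindent\textbf{\Large Supplementary Materials}

\section{Proofs for the KL Bound}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $H=pd\kappa^2/\sqrt\delta$ and $\tau=(\Pi/H)^{1/3}$. Then
\eqref{eq:alloc} and the definition of $E_2$ read
\[
T=\Theta(\tau),\qquad N=\Theta(H\tau^2),\qquad
E_2=\frac{L/\tau}{\alpha^2}\sum_{k\le p}\lambda_k .
\]
Also $d_\delta\le3H$, because $\log(4/\delta)\le2/\sqrt\delta$. So the
condition in (i) holds once $N/(HT^2)\ge3C_1/m^2$, which concerns only the
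constants in \eqref{eq:alloc}. Proposition~\ref{prop:U}(i) then gives
$\epsilon=O(L\log(8/m)/\tau)$. For (ii), we have $Td_\delta/N=O(1/\tau)$ and
$N\le\Pi$, so Proposition~\ref{prop:U}(ii) gives
$\epsilon=O(L\log(2\Pi/\delta)/\tau)$. In both cases, apply
Lemma~\ref{lem:kl}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kl}]
Since $r_k=u_k^\top(A-\alpha I)u_k\ge0$, we have $A,B\succeq\alpha I$. Adding
$\KL{\pi}{q}\ge0$ to $\KL{q}{\pi}$ cancels the log-determinants, so
\[
\KL{q}{\pi}\le\tfrac12\tr(B^{-1}A+A^{-1}B-2I)
=\tfrac12\|A^{-1/2}(A-B)B^{-1/2}\|_F^2\le\frac{\|A-B\|_F^2}{2\alpha^2}.
\]
As the $u_k$ are orthonormal, expanding the square gives
$\|A-B\|_F^2=\sum_{k\le d}\lambda_k^2-\sum_{k\le p}r_k^2$. Finally,
$\lambda_k^2-r_k^2\le2\lambda_k(\lambda_k-r_k)\le2\epsilon\lambda_k$ for
$k\le p$.
\end{proof}

\subsection{Proofs for the directions $U$}\label{app:U}

Given $x_0=x\ne0$, write $y_t=S_tx_{t-1}$ and $x_t=Ay_t$. Thus $x_T=Wx$ and
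$\|y_t-x_{t-1}\|\le\eta_t\|x_{t-1}\|$.

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
Each $\eta_t$ is at most $1/2$, so all these vectors are nonzero. Let
$g_t=\|x_t\|/\|y_t\|\le L$. We first show that
\begin{equation}\label{eq:step}
\rho(x_{t-1})-2L\eta_t^2\le g_t\le\rho(x_t).
\end{equation}
Let $\hat x$ and $\hat y$ be the unit vectors along $x_{t-1}$ and $y_t$, and
write $\hat y=c\hat x+z$ with $z\perp\hat x$. Then $\|z\|$ is the sine of the
angle between them. It equals the distance from $\hat x$ to the line through
$y_t$, and so is at most $\eta_t$. Since $c\hat x-z$ is a unit vector and
$c^2=1-\|z\|^2$,
\[
g_t=\|A\hat y\|\ge(c\hat x-z)^\top A(c\hat x+z)
=c^2\rho(\hat x)-z^\top Az\ge\rho(x_{t-1})-2L\eta_t^2 .
\]
Jensen's inequality in the eigenbasis of $A$ gives
$\hat y^\top A^3\hat y\ge(\hat y^\top A^2\hat y)^{3/2}=g_t^3$. Dividing by
$g_t^2$ yields $\rho(x_t)\ge g_t$, which completes \eqref{eq:step}.

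Chaining \eqref{eq:step} before and after step $t$, we find
\[
\rho(x_0)-2L\nu\le g_t\le\rho(x_T)+2L\nu\qquad\text{for every }t.
\]
The geometric mean $g$ of the $g_t$ obeys the same bounds. Now
$(\|x_T\|/\|x_0\|)^{1/T}=gh$, where $h$ is the geometric mean of the ratios
$\|y_t\|/\|x_{t-1}\|\in[1-\eta_t,1+\eta_t]$. Let
$\bar\eta=\frac1T\sum_t\eta_t$. The bound $1-\eta_t\ge e^{-2\eta_t}$ and the
AM--GM inequality give $1-2\bar\eta\le h\le1+\bar\eta$. Therefore
\[
|gh-g|\le2L\bar\eta\le L\sum_{t=1}^T\Big(\eta_t^2+\frac1{T^2}\Big)
=L\Big(\nu+\frac1T\Big),
\]
and the two errors add up to $\xi$.
\end{proof}

The only probabilistic input for case (i) is a routine bound on $\nu$, proved
in Appendix~\ref{app:support}.

\begin{lemma}\label{lem:noise}
There is a universal constant $C_0\ge1$ such that, if $N\ge d_\delta$, then
$\nu\le C_0Td_\delta/N$ with probability at least $1-\delta/2$.
\end{lemma}

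\begin{proof}[Proof of Proposition~\ref{prop:U}(i)]
Take $C_1\ge16C_0$. On the event of Lemma~\ref{lem:noise} we have
$\nu\le m^2/(16T)$. Hence $\sum_t\eta_t\le\sqrt{T\nu}\le m/4$ and
$\xi\le19L/(16T)\le(L\log4)/T$.

Fix $k\le p$, and use \eqref{eq:span} to choose $x_0\in\cF_k$ with $x_T=u_k$.
Let $P$ be the orthogonal projection onto $\spn(v_1,\dots,v_k)$, and put
$\gamma(x)=\|Px\|/\|x\|$. Then $\gamma(x_0)\ge m$. Multiplication by $A$ does
not decrease $\gamma$, since $\|PAy\|\ge a_k\|Py\|$ and
$\|(I-P)Ay\|\le a_k\|(I-P)y\|$. Multiplication by $S_t$ decreases $\gamma$ by
at most $2\eta_t$, since $(\gamma-\eta_t)/(1+\eta_t)\ge\gamma-2\eta_t$. So
$\gamma(x_t)\ge m/2$ for all $t$, and
\[
\|Px_t\|\ge a_k\big(\|Px_{t-1}\|-\eta_t\|x_{t-1}\|\big)
\ge a_k(1-2\eta_t/m)\|Px_{t-1}\| .
\]
As $\prod_t(1-2\eta_t/m)\ge1-\sum_t2\eta_t/m\ge1/2$, we get
$\|x_T\|\ge(m/2)a_k^T\|x_0\|$. Proposition~\ref{prop:growth} now gives
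\[
\rho(u_k)\ge(m/2)^{1/T}a_k-\xi\ge a_k-\frac{L\log(2/m)}{T}-\xi
\ge a_k-\frac{L\log(8/m)}{T}.\qedhere
\]
\end{proof}

\subsection{Supporting proof}\label{app:support}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $N\ge d$ and $s\ge0$. With probability at least $1-2e^{-s^2/2}$, all
singular values of an $N\times d$ standard Gaussian matrix lie within
$\sqrt d+s$ of $\sqrt N$ \citep[Theorem~II.13]{davidson2001}. Hence
$\eta_t\le2b_t+b_t^2$ with $b_t=(\sqrt d+\zeta_t)/\sqrt N$, where
$\zeta_t\ge0$ and $\Prob(\zeta_t>s)\le2e^{-s^2/2}$.

Write $\|X\|_{(r)}=(\E|X|^r)^{1/r}$ and $\ell=\log(4/\delta)>1$. The tail
bound gives $\|\zeta_t\|_{(4\ell)}=O(\sqrt\ell)$, so
$\|b_t\|_{(4\ell)}=O(\sqrt{d_\delta/N})$. Since $N\ge d_\delta$, it follows
that $\|\eta_t\|_{(2\ell)}=O(\sqrt{d_\delta/N})$. By Minkowski's inequality,
$\|\nu\|_{(\ell)}=O(Td_\delta/N)$. By Markov's inequality, $\nu$ exceeds
$e\|\nu\|_{(\ell)}$ with probability at most $e^{-\ell}=\delta/4$.
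\end{proof}

\section{Proofs for an Arbitrary Start}\label{app:start}

One noisy step gives polynomially small overlap with any fixed subspace. This
is enough, because only the $T$th root of the overlap matters.

\begin{lemma}\label{lem:smallball}
Let $N\ge d$ and $\mu=\delta/(5N^3)$. For each $k\le p$, fix
$Z_k\in\R^{d\times k}$ with orthonormal columns. Outside an event of
probability at most $\delta/2$, the bound $\eta_1\le1/4$ implies
\[
\|Z_k^\top y\|\ge\mu\|y\|\qquad\text{for all }k\le p\text{ and }y\in S_1\cF_k .
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:U}(ii)]
Take $C_1\ge16C_0$. If $C_0Td_\delta/N>1/16$, then $\epsilon\ge L$ and there is
nothing to prove. Otherwise $N\ge d_\delta$, and on the event of
Lemma~\ref{lem:noise} we have $\nu\le1/16$ and $\eta_1\le1/4$.

Let $W'$ be the product $W$ with $S_1$ replaced by $I$, so that $W=W'S_1$.
Proposition~\ref{prop:growth} applies to $W'$ with the same $\xi$. On
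$\spn(v_1,\dots,v_k)$ we have $\rho\ge a_k$. By the left-hand inequality and
the min--max principle, the $k$th largest singular value of $W'$ satisfies
\[
\sigma_k(W')^{1/T}\ge a_k-\xi .
\]
Let $Z_k$ hold the top $k$ right singular vectors of $W'$. These matrices are
independent of $S_1$, so Lemma~\ref{lem:smallball} applies conditionally on
them. The events of the two lemmas hold together with probability at least
$1-\delta$. By \eqref{eq:span}, $u_k=W'y$ for some $y\in S_1\cF_k$, and then
\[
\|W'y\|\ge\sigma_k(W')\|Z_k^\top y\|\ge\mu\,\sigma_k(W')\|y\|.
\]
The right-hand inequality of Proposition~\ref{prop:growth} gives
\[
\rho(u_k)\ge\mu^{1/T}(a_k-\xi)-\xi\ge a_k-\frac{L\log(1/\mu)}{T}-2\xi
\ge a_k-L\Big(\frac{2+\log(5N^3/\delta)}{T}+\frac{6C_0Td_\delta}{N}\Big).
\]
This is at least $a_k-\epsilon$ when $C_1$ is a large enough universal
constant.
\end{proof}

\subsection{Supporting proof}

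\begin{proof}[Proof of Lemma~\ref{lem:smallball}]
Write $S=S_1$ and $s=\delta/(4p^2\sqrt N)\le1/4$. For $j\le k\le p$, choose a
unit vector $w=w^{kj}$ in the range of $Z_k$ that is orthogonal to the $k-1$
vectors $Se_i$ with $i\le k$ and $i\ne j$. Make the choice a measurable
function of those vectors. We claim that
\begin{equation}\label{eq:ball}
\Prob\big(\eta_1\le1/4\ \text{ and }\ |w^\top Se_j|\le s\big)\le2s\sqrt N .
\end{equation}
Granting this, the union of these at most $p^2$ events has probability at most
$\delta/2$. Outside it, if $\eta_1\le1/4$ and $x\in\cF_k$, then
\[
\|Z_k^\top Sx\|\ge\max_{j\le k}|(w^{kj})^\top Sx|
\ge s\max_{j\le k}|e_j^\top x|\ge\frac{s\|x\|}{\sqrt p}
\ge\frac{4s\|Sx\|}{5\sqrt p}\ge\mu\|Sx\| ,
\]
where the last step uses $p\le N$.

To prove \eqref{eq:ball}, permute coordinates so that $j=k$; this preserves
the law of $S$. Bartlett's decomposition
\citep[Theorem~3.2.14]{muirhead1982} states that $NS=GG^\top$, where $G$ is
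lower triangular with positive diagonal, its entries are independent, and
those below the diagonal are standard normal. The first $k-1$ columns of $G$
determine $Se_1,\dots,Se_{k-1}$ and have the same span. They therefore
determine $w$ and are orthogonal to it, so
\[
w^\top Se_k=\frac{G_{kk}}{N}\Big(w_kG_{kk}+\sum_{i>k}w_iG_{ik}\Big).
\]
Given those columns and $G_{kk}$, this variable is Gaussian with standard
deviation $\sigma=G_{kk}\|w_{>k}\|/N$, where $w_{>k}=(w_{k+1},\dots,w_d)$.

On the event in \eqref{eq:ball}, the first $k$ coordinates of $Sw$ have norm
at most $s\le1/4$. Those of $w$ then have norm at most $1/2$, so
$\|w_{>k}\|\ge\sqrt3/2$. Moreover, $G_{kk}$ is an eigenvalue of $G$, so
$G_{kk}\ge\sigma_{\min}(G)\ge\sqrt{3N}/2$. The event thus forces
$\sigma\ge3/(4\sqrt N)$. Whenever $\sigma$ is this large, the conditional
probability that $|w^\top Se_k|\le s$ is at most $s/\sigma\le2s\sqrt N$. This
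proves \eqref{eq:ball}.
\end{proof}

\section{Proof for the Necessity of the Logarithm}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Put $K=T^{1/4}$ and $\lambda=\lambda_1=K^{1/T}-1$. Then $\lambda\to0$ and
$\lambda\ge(\log T)/(4T)$. Define
\[
v_1=\frac{(1,K)^\top}{\sqrt{1+K^2}},\qquad
v_2=\frac{(K,-1)^\top}{\sqrt{1+K^2}},\qquad A=I+\lambda v_1v_1^\top .
\]
After $T$ noiseless steps, $e_1$ becomes $A^Te_1=K(v_1+v_2)/\sqrt{1+K^2}$.
This vector has norm at least $1$ and lies halfway between the eigenvectors.

We check that the noise moves it very little. With $x_0=e_1$ and
$x_t=AS_tx_{t-1}$,
\[
x_T-A^Te_1=\sum_{t=1}^TA^{T-t+1}(S_t-I)x_{t-1}
\]
is a sum of martingale differences. In dimension two,
$\E\|(S_t-I)x\|^2=3\|x\|^2/N$ for fixed $x$. Hence
$\E\|x_t\|^2\le(1+\lambda)^{2t}(1+3/N)^t$, and
\[
\E\|x_T-A^Te_1\|^2\le K^2\big((1+3/N)^T-1\big)=O(T^{-1/2}).
\]
So $r_1/\lambda=(v_1^\top u_1)^2\to1/2$ in probability, while
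$r_1+r_2=\lambda$.

In the basis $u_1,u_2$, the matrix $B$ is the diagonal part of $A$. Thus
$\tr(B^{-1}A)=2$, and
\[
\KL{q}{\pi}=\frac12\log\frac{\det B}{\det A}
=\frac12\log\Big(1+\frac{r_1r_2}{1+\lambda}\Big).
\]
It follows that $\KL{q}{\pi}/\lambda^2\to1/8$ in probability. Since
$\lambda^2/8\ge\lambda(\log T)/(32T)$, the claim follows.
\end{proof}

\end{document}
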